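# Fair Exponential Families via Splitting their Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an entire exponential family is fair, so that boosting its sufficient statistics cannot harm the statistical rate, whatever the step sizes. One way is to *split* the statistics into two independent parts, one attached to the label and one to the sensitive attribute. For tree ensembles we prove a sharp quantitative converse. If $T$ trees with a bounded number of leaves are at distance $\delta$ from every split, then some leaf values of size at most $r_t\le1$ put the statistical rate at least $(\delta/C)^{T+1}\prod_t r_t^2$ below one. The constant $C$ depends neither on $T$ nor on the distribution, and the bound is optimal up to its value. Consequently, when the weak learners include decision stumps, the least KL cost of a perfectly fair family is a minimum cut of mutual information. For arbitrary statistics on a finite domain, we show that any positive fairness guarantee confines the family to about half of the ambient dimension.

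## 1 Introduction

Fair pre-processing replaces a data distribution with a nearby one whose outcomes are balanced across groups (Calmon et al., 2017; Celis et al., 2020). Fair Boosted Density Estimation (FBDE), due to Soen et al. (2023), starts from a fair distribution and repeatedly reweights it by weak learners (WLs). The output lies in an exponential family whose sufficient statistics are the WLs. Its fairness guarantee comes from keeping the leveraging coefficients small, and makes no use of what the WLs compute.

Soen et al. also suggest two safeguards that do look at the WLs: ① restricting their hypothesis class; and ② letting an auditor inspect the learned trees. Neither comes with a guarantee. Both lead to the question studied here:

> *Which sufficient statistics keep a density fair, whatever coefficients they are given?*

**Our Contributions** Our main result bounds the worst unfairness in a boosted family from below by its distance to a split (Theorem 3.1). A matching construction shows that the dependence on this distance, on the number of trees and on every leveraging budget is optimal (Theorem 3.2). We then classify the perfectly fair families whose WLs include stumps, on discrete or continuous features, and find their least KL cost (Theorem 3.3, Corollary 3.4). Finally, we characterize the exponential families on finite domains that are *fair mollifiers*, and determine their largest dimension (Lemma 4.1, Theorem 4.2).

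**Related Work** FBDE builds on boosted density estimation (Cranko and Nock, 2019) and on mollifiers for private sampling (Husain et al., 2020). Separating sensitive information from the rest is a familiar *sufficient* route to fairness, in representation learning (Creager et al., 2019; Shkabrii et al., 2026) and in synthetic data (van Breugel et al., 2021; Golob et al., 2026). We study its necessity. Lechner et al. (2021) show that no non-constant classifier retains demographic parity under all distribution shifts. We allow only the shifts that the WLs generate, so non-trivial fair families exist.

The closest mathematics comes from outside fairness. A lemma of Popescu and Rohrlich (1992), whose proof was completed by Gachechiladze and Gühne (2016), shows that a pure quantum state factorizes if no local projections of the other parties entangle two given ones. Shpilka and Volkovich (2010) give a related factorization criterion for multilinear polynomials. The zero-error case of Theorem 3.1 is in substance this fact for nonnegative tensors. Our contribution is its sharp robust form. The standard lower bounds on localizable entanglement use the correlation of the two parties (Popp et al., 2005), whose analogue vanishes when the initial distribution is perfectly fair. Minimum cuts also govern assisted entanglement in the limit of many copies (Horodecki et al., 2005). Section 4 adapts an entropy bound of Rauh (2013).

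## 2 Setting and Motivation

We work on $\mathcal Z=\mathcal X\times\mathcal Y\times\mathcal S$, with labels $\mathcal Y=\{0,1\}$ and $k=|\mathcal S|\ge2$ groups. The data distribution $P$ and the initial distribution $Q_0$ give positive mass to every *cell* $(y,s)$. The statistical rate and the representation rate are
$$
\mathrm{SR}(Q)=\min_{s,s'}\frac{Q(Y=1\mid s)}{Q(Y=1\mid s')},\qquad \mathrm{RR}(Q)=\min_{s,s'}\frac{Q(s)}{Q(s')}.
$$
The rate of a family is the infimum of the rates of its members. A family is *perfectly fair* if its statistical rate is $1$. For bounded $f$ we write $Q_f\propto e^fQ_0$. The norm $\|\cdot\|$ of a signed measure is its $\ell_1$ norm. Proofs of the numbered results appear in the Appendix.

A tree is described by its leaf map $\ell_t:\mathcal Z\to[q]$, which may be any measurable function. Leaves may be empty, so we can assume $q\ge k$.

**Definition 2.1.** Given trees $\ell_1,\dots,\ell_T$ and budgets $r\in(0,\infty]^T$, the **boosted family** is
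$$
\mathcal E(r)=\Big\{Q_f:\ f=\sum_{t=1}^T\theta_t(\ell_t),\quad \theta_t\in\mathbb R^q,\ \|\theta_t\|_\infty\le r_t\Big\}.
$$

The tree structures are fixed and their leaf values are free within the budget. In FBDE, $r_t$ is the leveraging coefficient times the bound on the WL, and Soen et al. (2023, Lemma B.1) give $\mathrm{SR}(\mathcal E(r))\ge\mathrm{SR}(Q_0)\exp(-4\sum_tr_t)$. For two-leaf trees, $\mathcal E(r)$ is the family with fixed $\pm1$ classifiers and coefficients in $[-r_t,r_t]$.

**Definition 2.2.** For $A\subseteq[T]$, let $\delta_A$ be the $\ell_1$ distance, under $Q_0$, between the joint law of $(Y,\ell_A)$ and $(S,\ell_{A^c})$ and the product of their two laws. The **split distance** is $\delta=\min_A\delta_A$. The ensemble **splits** if $\delta=0$.

If the ensemble splits, each reweighting acts on the two independent parts separately. Thus $Y$ and $S$ stay independent, even with infinite budgets.

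### 2.1 Why Fair Families?

A fair family frees the learner to choose its coefficients by line search or maximum likelihood. It also makes an audit durable, since an approved set of trees stays approved when its leaves are refitted. Lastly, a downstream user may reweight released data to match the feature marginals of a new population. The standard way of doing this moves the data within a boosted family whose trees each read one feature.

## 3 Fair Sufficient Statistics

### 3.1 Fairness Guarantees

Our main result says that an ensemble far from every split can be made unfair by a definite amount.

**Theorem 3.1.** *There is a constant $C$, depending only on $q$, such that for all $T\ge1$, all $Q_0$, all trees and all budgets,*
$$
1-\mathrm{SR}(\mathcal E(r))\ \ge\ \Big(\frac{\delta}{C}\Big)^{T+1}\prod_{t=1}^T\min\{r_t,1\}^2 .
$$

In particular, if every choice of leaf values in $[-1,1]$ has statistical rate at least $\tau$, then
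$$
\delta\le C\,(1-\tau)^{1/(T+1)}.
$$
No graphical structure or lower bound on the probabilities is assumed. Although $\delta$ is a distance on up to $q^{T+2}$ points, $C$ does not grow with $T$.

The proof has three ingredients. ① The negative logarithm of the dependence between two variables, averaged over random leaf values, is a metric up to an additive constant. In a fair family it puts $Y$ far from $S$. ② Ordering the variables by distance from $Y$, we find a wide gap around which they are sparse at every scale. ③ We prove approximate independence across this gap by adding variables one at a time, nearest first. Sparsity makes the errors summable.

The bound is optimal in all its parameters at once.

**Theorem 3.2.** *For every $T\ge1$ and $\beta\in(0,1/4]$, there are a distribution $Q_0$ and stumps, with $k=q=2$, such that $\delta\ge\beta$ and, for all budgets,*
$$
1-\mathrm{SR}(\mathcal E(r))\ \le\ (4\beta)^{T+1}\prod_{t=1}^T\min\{r_t,1\}^2 .
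$$

Thus unfairness must be exponentially small in $T$ before it forces an approximate split. The construction also carries a warning for auditors: each proper sub-ensemble is perfectly fair, while the full ensemble is not.

### 3.2 Choosing the Weak Learners

We now fix a hypothesis class in place of an ensemble. For a class $\mathcal H$ of bounded measurable functions on $\mathcal Z$, let $\mathcal E(\mathcal H)=\{Q_f:f\in\operatorname{span}\mathcal H\}$. The class may contain deep trees or neural networks.

**Theorem 3.3.** *Let $\mathcal X=\mathbb R^D$, and suppose that $\mathcal H$ contains all stumps $\mathbf 1[x_i\le b]$. Then $\mathcal E(\mathcal H)$ is perfectly fair if and only if there is $A\subseteq[D]$ such that*

- *$(Y,X_A)$ and $(S,X_{A^c})$ are independent under $Q_0$; and*
- *every $h\in\mathcal H$ is $Q_0$-almost surely of the form $h'(y,x_A)+h''(s,x_{A^c})$.*

This determines the cost of obtaining perfect fairness from the hypothesis class.

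**Corollary 3.4.** *The least value of $\mathrm{KL}(P,Q)$, over all members $Q$ of all perfectly fair families as in Theorem 3.3, is*
$$
\min_{A\subseteq[D]} I_P\big((Y,X_A);(S,X_{A^c})\big).
$$

By comparison, a single perfectly fair distribution costs only $I_P(Y;S)$, attained by the reweighing of Kamiran and Calders (2012). For finite-valued features, the objective in Corollary 3.4 equals $H(Y,X_A)+H(S,X_{A^c})-H(X,Y,S)$. It is submodular in $A$, so polynomially many entropy evaluations find the best split (Grötschel et al., 1981).

**Blind weak learners**, which never read $y$ or $s$, do not avoid these restrictions. Once they can combine any two features, the restriction no longer weakens with the dimension. Write $\operatorname{osc}$ for the maximum minus the minimum over all $x$ with $Q_0(x)>0$.

**Proposition 3.5.** *Let $\mathcal X=\{0,1\}^D$, and suppose that $\mathcal H$ contains all depth-two trees on $x$. Then, for every $B\subseteq\mathcal S$,*
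$$
\operatorname{osc}Q_0(Y=1\mid x)\cdot\operatorname{osc}Q_0(S\in B\mid x)\le10\,\big(1-\mathrm{SR}(\mathcal E(\mathcal H))\big).
$$

If such a family is nearly perfectly fair, its features are nearly useless for predicting the label or nearly useless for predicting the group.

## 4 Mollifier Interpretation

Soen et al. call a set of distributions an $\varepsilon$-*fair mollifier* if each ratio $Q(Y=1\mid s)/Q(Y=1\mid s')$ varies over the set by a factor of at most $e^\varepsilon$. A private mollifier bounds density ratios pointwise, so it contains no non-trivial exponential family. A fair mollifier can contain one.

Let $|\mathcal X|=n<\infty$, let $Q_0$ have full support, and let $c:\mathcal Z\to\mathbb R^T$ be any statistic. The family $\mathcal E=\{Q_{\langle\theta,c\rangle}:\theta\in\mathbb R^T\}$ is a fair mollifier, for some $\varepsilon$, exactly when $\mathrm{SR}(\mathcal E)>0$. Define the polytopes
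$$
K_s=\operatorname{conv}c(\mathcal X\times\mathcal Y\times\{s\}),\qquad K_s^+=\operatorname{conv}c(\mathcal X\times\{1\}\times\{s\}).
$$

**Lemma 4.1.** *Let $\Delta$ be the largest $\ell_\infty$ Hausdorff distance between the Minkowski sums $K_s^++K_{s'}$ and $K_{s'}^++K_s$, over $s,s'\in\mathcal S$. As $R\to\infty$,*
$$
\min_{\|\theta\|_1\le R}\mathrm{SR}(Q_{\langle\theta,c\rangle})=\exp(-\Delta R+O(1)).
$$
*In particular, $\mathcal E$ is a fair mollifier if and only if $K_s^++K_{s'}=K_{s'}^++K_s$ for all $s,s'$.*

The simplex on $\mathcal Z$ has dimension $2kn-1$, and perfect statistical rate removes only $k-1$ dimensions. Exponential families must give up far more, however weak the required rate.

**Theorem 4.2.**

- *If $\mathrm{SR}(\mathcal E)>0$, then $\dim\mathcal E\le kn$. Moreover, some $P$ with $\mathrm{SR}(P)=\mathrm{RR}(P)=1$ has $\inf_{Q\in\mathcal E}\mathrm{KL}(P,Q)\ge\log\frac{2n}{n+2}$.*
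- *If $\mathrm{RR}(\mathcal E)>0$, then $\dim\mathcal E\le 2n-1$, and some such $P$ has $\inf_{Q\in\mathcal E}\mathrm{KL}(P,Q)\ge\log\frac{kn}{n+k}$.*

The perfectly fair families $\{Q(y)Q(x,s)\}$ and $\{Q(x,y)/k\}$ attain the two dimension bounds. Their divergences from any $P$ are $I_P(Y;X,S)\le\log2$ and $\log k-H_P(S\mid X,Y)\le\log k$. Hence both KL bounds are sharp as $n\to\infty$.

## 5 Examples

We give two examples of approximately fair families that do not split.

**Twelve Points** Take $\mathcal X=\{0,1\}^2$, and let $Q_0$ be uniform on the following records.

| | $s=1$ | $s=2$ |
|---|---|---|
| $y=1$ | $00,\ 10,\ 01$ | $10,\ 01$ |
| $y=0$ | $00,\ 10,\ 01,\ 11$ | $10,\ 01,\ 11$ |

After reweighting by $a^{x_1}b^{x_2}$, the odds ratio of $Y$ and $S$ is
$$
\frac{(1+a+b)(a+b+ab)}{(1+a)(1+b)(a+b)}=1+\frac{ab}{(1+a)(1+b)(a+b)}\in\Big(1,\frac98\Big],
$$
by the AM–GM inequality. A ratio of rates lies between $1$ and the corresponding odds ratio. So every ensemble of stumps has statistical rate at least $8/9$, and passes the 80% rule.

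Yet no distribution with this support splits. A split would require equal supports along each row, equal supports along each column, or a product support in each cell.

**Markov Chains** Let $2Y-1,X_1,\dots,X_T,S$ be a Markov chain of uniform signs, with correlation $\beta\in(0,1)$ between neighbors. On log-odds, a link acts by $u\mapsto2\operatorname{artanh}(\beta\tanh(u/2))$. This map is $\beta$-Lipschitz, an instance of the contraction of Birkhoff (1957), and its range has length $4\operatorname{artanh}\beta$. Reweighting a feature acts by a translation. Therefore every ensemble of stumps has
$$
\mathrm{SR}\ge\exp(-4\beta^T\operatorname{artanh}\beta).
$$
For $\beta=1-T^{-1/2}$, this tends to $1$. Every cut separates two neighbors, so the cost in Corollary 3.4 tends to $\log2$, its largest possible value. For these data a nearly fair family costs nothing, while a perfectly fair one has nearly maximal cost.

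## 6 Limitations and Conclusion

We have determined how closely the fairness of a boosted family forces its statistics to split, and how large a fair exponential family can be. Three limitations remain.

Firstly, we have not optimized the dependence of $C$ on $q$. At moderate rates such as $\tau=0.8$, Theorem 3.1 is uninformative, as Theorem 3.2 shows it must be for large ensembles. The results of Section 4 apply at every positive rate.

Secondly, Theorem 3.1 needs the leaf values to vary separately. If $Y$ and $S$ are independent bits, scaling the single three-valued statistic $y+s$ preserves fairness, although its leaf map has $\delta>0$.

Lastly, our results concern the worst member of a family. A particular run of a boosting algorithm may never visit that member.

# Appendix

**Contents.** A: Theorem 3.1. B: Theorem 3.2. C: Theorem 3.3 and Corollary 3.4. D: Proposition 3.5. E: Lemma 4.1. F: Theorem 4.2.

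## A Proof of Theorem 3.1

In this section $C\ge2$ depends only on $q$ and may change between occurrences. Numbered constants are fixed.

Let $V=\{0,\dots,T+1\}$, and let $\mu$ be the law of $\xi=(Y,\ell_1,\dots,\ell_T,S)$ under $Q_0$, viewed on $[q]^V$. For disjoint $A,B\subseteq V$, put $\operatorname{dep}(A,B)=\|\mu_{A\cup B}-\mu_A\otimes\mu_B\|$.

A *weight* $w$ consists of one *block* $w_i\in\mathbb R^q$ for each $i\in V$. The *box* is $W=[1/2,3/2]^{V\times[q]}$. Define
$$
Z(w)=\mathbb E_\mu\prod_iw_i(\xi_i),\qquad \mu^w(\xi)=\frac{\mu(\xi)\prod_iw_i(\xi_i)}{Z(w)},
$$
$$
N_{ij}(w)=\mu^w_{ij}-\mu^w_i\otimes\mu^w_j,\qquad \rho_{ij}(w)=\|N_{ij}(w)\|\le2 .
$$
The matrix $F_{ij}=Z^2N_{ij}$ is a polynomial of degree at most two in each block. Moving one block within the box changes $Z$ by a factor of at most $3$. We write $\max_{w_U}$ and $\mathbb E_{w_U}$ for the maximum and the uniform average over the blocks in $U$, within the box, with the other blocks fixed. We also use
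$$
\frac{\rho_{ij}(w)}{q}\le\sup_{|f|,|g|\le1}\big|\operatorname{Cov}_{\mu^w}(f(\xi_i),g(\xi_j))\big|\le\rho_{ij}(w).\tag{1}
$$

### A.I Polynomial Estimates

The first lemma is standard. Its second part is a version of the inequalities of Mahler (1962).

**Lemma A.1.** *Let $F$ be a polynomial with values in a finite-dimensional normed space, of degree at most two in each of $m$ blocks.*

*(a) For $b_1,\dots,b_m\in(0,1]$,*
$$
\max_{[0,2]^{mq}}\|F\|\le\prod_i\frac2{b_i^2}\cdot\max\{\|F(w)\|:\|w_i-1\|_\infty\le b_i\text{ for all }i\}.
$$

*(b) On the box, $\max\|F\|\le C^m\exp\mathbb E\log\|F\|$.*

*Proof.* (a) Restrict block $i$ to the line $1+\lambda(w_i-1)$. Lagrange interpolation expresses the value at $\lambda=1$ through the values at $\lambda=0,\pm b_i$, with coefficients of absolute sum $2/b_i^2-1$. Apply this to each block in turn.

(b) For $u$ uniform on $[-1/2,1/2]$ and complex $\zeta$,
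$$
\max_u|u-\zeta|\le3e\cdot\exp\mathbb E\log|u-\zeta|.
$$
Indeed, for $|\zeta|\ge1$ the function $|u-\zeta|$ varies by a factor of at most $3$. For $|\zeta|\le1$ it is at most $3/2$, and $\mathbb E\log|u-\zeta|\ge\mathbb E\log|u|=-\log(2e)$. By factoring, scalar polynomials of degree at most two satisfy the same inequality with $(3e)^2$. Now compose $F$ with a functional that norms it at a maximizer, and randomize the $mq$ coordinates of that maximizer one at a time. ∎

Applied to $F_{ij}$, part (b) gives, for all $U\subseteq V$,
$$
\max_{w_U}\rho_{ij}\le C^{|U|}\exp\mathbb E_{w_U}\log\rho_{ij}.\tag{2}
$$

### A.II Three Variables

**Lemma A.2.** *Let $i,j,v$ be distinct, $w\in W$, and $M=\max_{w_v}\rho_{ij}$. Let $f,g,h$ be functions of $\xi_i,\xi_j,\xi_v$ respectively, bounded by $1$, and let bars denote centering under $\mu^w$. Then*
$$
|\mathbb E_{\mu^w}[\bar f\bar g\bar h]|\le CM\qquad\text{and}\qquad\rho_{iv}(w)\rho_{vj}(w)\le CM .
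$$

*Proof.* For $|\lambda|\le1/6$, replace $w_v$ by $w_v(1+\lambda\bar h)\in[1/3,2]^q$. This leaves $Z$ unchanged. By Lemma A.1(a), $\rho_{ij}\le CM$ at the new weight. With expectations under $\mu^w$, the covariance of $f$ and $g$ at the new weight is
$$
\mathbb E[\bar f\bar g]+\lambda\,\mathbb E[\bar f\bar g\bar h]-\lambda^2\,\mathbb E[\bar f\bar h]\,\mathbb E[\bar g\bar h].
$$
So all three coefficients are at most $CM$ in absolute value. The linear coefficient gives the first claim.

For the second, fix $f,g$ and consider the linear forms $\alpha(h)=\mathbb E[\bar fh]$ and $\alpha'(h)=\mathbb E[\bar gh]$ on the unit cube. Let $h_1,h_2$ maximize them. One of $h_1$, $h_2$ and $(h_1+h_2)/2$ satisfies $|\alpha(h)\alpha'(h)|\ge\|\alpha\|\|\alpha'\|/16$. Indeed, if the first two fail, then $|\alpha'(h_1)|\le\|\alpha'\|/2$ and $|\alpha(h_2)|\le\|\alpha\|/2$, so the midpoint works. The quadratic coefficient therefore gives $\|\alpha\|\|\alpha'\|\le CM$. Maximize over $f,g$ and use (1). ∎

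**Lemma A.3.** *Let $i,j,v$ be distinct, and let $w,w'\in W$ differ only in block $v$. Then*
$$
|\rho_{ij}(w)-\rho_{ij}(w')|\le C\max_{w_v,w_i}\rho_{vj}.
$$

*Proof.* Along $w^\lambda=w+\lambda(w'-w)$, the derivative of $\operatorname{Cov}(f(\xi_i),g(\xi_j))$ is $\mathbb E_{\mu^{w^\lambda}}[\bar f\bar g\bar h]$, where $h=(w'_v-w_v)/w^\lambda_v$ is bounded by $2$. Apply Lemma A.2 with the roles of $i$ and $v$ exchanged. Then integrate, and sum over indicators $f,g$ of single values. ∎

### A.III From Pairs to Cuts

The next two lemmas have exponential constants. We will apply them only where the errors decay faster.

**Lemma A.4.** *Let $\nu$ be any law on $[q]^{A\cup B}$, with $A,B$ disjoint and $|A\cup B|=m$. Suppose that the quantities $\rho_{ij}$ defined from $\nu$ are at most $M$ on the box, for all $i\in A$ and $j\in B$. Then $\|\nu-\nu_A\otimes\nu_B\|\le C^mM$.*

*Proof.* The mixed derivative of $\log Z$ in $w_i(a)$ and $w_j(b)$ is $N_{ij}(a,b)/(w_i(a)w_j(b))$. Integrating from the all-ones weight, once in $w_A$ and once in $w_B$, gives
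$$
|\log Z(w_A,w_B)-\log Z(w_A,1)-\log Z(1,w_B)|\le m^2M .
$$
Hence $|Z(w)-Z(w_A,1)Z(1,w_B)|\le(3/2)^mm^2M$ on the box. When each block is the indicator of one value, this polynomial equals an entry of $\nu-\nu_A\otimes\nu_B$. Apply Lemma A.1(a) and sum the $q^m$ entries. ∎

**Lemma A.5.** *Let $U$ be the disjoint union of $A$, $B$ and $\{v\}$, with $|U|=m$. Suppose that $\rho_{vj}(w)\le\epsilon$ for all $j\in B$ and all $w\in W$ equal to $1$ outside $U$. Then*
$$
\operatorname{dep}(A\cup\{v\},B)\le\operatorname{dep}(A,B)+C_0^m\sqrt\epsilon .
$$

*Proof.* Fix a value $x$ of $\xi_A$ with probability $p_x>0$. Let $\nu^x$ be the conditional law of $(\xi_v,\xi_B)$, with associated quantities $Z^x$ and $N^x_{vj}$. Set the blocks in $A$ to the indicators of $x$, and those outside $U$ to $1$. Then $F_{vj}=p_x^2(Z^x)^2N^x_{vj}$, and $Z^x\ge2^{-m}$ on the box. Lemma A.1(a) gives $\|N^x_{vj}\|\le C^m\epsilon/p_x^2$ there. By Lemma A.4,
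$$
\|\nu^x-\nu^x_v\otimes\nu^x_B\|\le\min\{2,\ C^m\epsilon/p_x^2\}\le C^m\sqrt\epsilon/p_x .
$$
Let $R$ be the Markov kernel that appends $\xi_v$, drawn from its conditional law given $\xi_A$. Multiplying by $p_x$ and summing over $x$ yields $\|\mu_U-R\mu_{A\cup B}\|\le C_0^m\sqrt\epsilon$. Finally, $R$ does not increase $\ell_1$ distances, and it maps $\mu_A\otimes\mu_B$ to $\mu_{A\cup\{v\}}\otimes\mu_B$. ∎

### A.IV Finding the Split

We choose the cut by the covering argument used for the one-dimensional maximal inequality.

**Lemma A.6.** *Let $a,\kappa>0$, and let $g_1,\dots,g_m\ge0$ sum to $m(a+2\kappa)$. There is an index $l$ such that $g_l\ge a$ and every interval $I\ni l$ with $|I|\ge4$ satisfies $\sum_{i\in I}g_i\ge2a+\kappa|I|$.*

*Proof.* Call an interval with $|I|\ge4$ bad if it violates the last inequality. Its sum is then less than $(a/2+\kappa)|I|$. Let $J$ be the union of the bad intervals. A minimal subfamily covering $J$ covers each index at most twice. So, if $J$ is nonempty, $\sum_{i\in J}g_i<(a+2\kappa)|J|$. If every index outside $J$ had $g_l<a$, the total would be less than $m(a+2\kappa)$. ∎

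**Proposition A.7.** *If $\rho_{0,T+1}\le\eta$ on $W$, then $\delta\le C\eta^{1/(T+1)}$.*

*Proof.* We may assume $\eta>0$, as the case $\eta=0$ follows by a limit. Put $L=\log(1/\eta)$ and $a=L/(T+1)-2\kappa$, where $\kappa=\kappa(q)$ is fixed in Step 3. It suffices to prove $\delta\le Ce^{-a}$. Since $\delta\le2$, we may assume $a>0$.

**Step 1: a metric.** Let $G_{ij}=\exp\mathbb E_w\log\rho_{ij}(w)$, with $w$ uniform on $W$. Combine the second claim of Lemma A.2 with (2) for $U=\{v\}$, take logarithms, and average over $w$. This gives
$$
G_{iv}G_{vj}\le C_1G_{ij}.
$$
Thus $d(i,j)=\log(C_1/G_{ij})\in[0,\infty]$, with $d(i,i)=0$, satisfies the triangle inequality. Also $d(0,T+1)\ge L$. The positions $\varphi(i)=\min\{d(0,i),L\}$ therefore satisfy
$$
\varphi(0)=0,\qquad\varphi(T+1)=L,\qquad G_{ij}\le C_1e^{-|\varphi(i)-\varphi(j)|}.
$$

**Step 2: a sparse gap.** Order $V$ as $u_0=0,u_1,\dots,u_{T+1}=T+1$ with nondecreasing positions. Apply Lemma A.6 to the gaps $g_i=\varphi(u_i)-\varphi(u_{i-1})$. Its index $l$ defines a cut $A=\{u_0,\dots,u_{l-1}\}$, $B=V\setminus A$. Call two variables *opposite* if the cut separates them. Opposite variables satisfy
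$$
G_{ij}\le C_1e^{-a}.\tag{3}
$$
For $p\ge1$, give *rank* $p$ to $u_{l-p}$ and $u_{l-1+p}$, when they exist. List the variables as $v_1,v_2,\dots$ by nondecreasing rank, and put $U_m=\{v_1,\dots,v_m\}$. A variable of rank $p$ is separated from the other side by an interval of $p$ gaps containing $l$. Since $v_m$ has rank at least $m/2$,
$$
G_{v_mj}\le C_1e^{-2a-\kappa m/2}\qquad\text{for }m\ge7\text{ and }j\text{ opposite to }v_m.\tag{4}
$$

**Step 3: removing the distant weights.** Let $W_m$ be the set of weights in $W$ equal to $1$ outside $U_m$. For $m\ge2$, let $\epsilon_m$ be the maximum of $\rho_{v_mj}$ over $W_m$ and over $j\in U_m$ opposite to $v_m$. Put $\sigma_m=\sum_{p\ge m}\epsilon_p$, with empty sums equal to zero. We claim that opposite $i,j\in U_m$ satisfy
$$
\max_{W_m}\rho_{ij}\le C_2^mG_{ij}+C_2\sigma_{m+1}.\tag{5}
$$

Take any $G>G_{ij}$. By Fubini's theorem, there are blocks $w^*$ outside $U_m$ for which $\exp\mathbb E_{w_{U_m}}\log\rho_{ij}\le G$. By (2), $\rho_{ij}(w_{U_m},w^*)\le C^mG$ for every $w_{U_m}$ in the box.

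Now start from any $w\in W_m$, and change the blocks $v_{m+1},v_{m+2},\dots$ from $1$ to $w^*$, in that order. When $v_p$ is changed, both weights lie in $W_p$. The variable $v_p$ is opposite to one of $i$ and $j$. Lemma A.3, with that variable in the role of $j$, shows that $\rho_{ij}$ changes by at most $C\epsilon_p$. Summing these changes and letting $G\downarrow G_{ij}$ proves (5).

By (4) and (5), for $m\ge7$,
$$
\sigma_m\le C_1C_2^me^{-2a-\kappa m/2}+(1+C_2)\sigma_{m+1}.
$$
Put $\omega=C_1C_2(1+C_2)e^{-\kappa/2}$. None of $C_0,C_1,C_2$ depends on $\kappa$, so we can fix $\kappa$ such that $C_0\sqrt\omega\le1/2$. Unrolling the recursion gives
$$
\epsilon_m\le\sigma_m\le e^{-2a}\sum_{p\ge m}\omega^p\le2e^{-2a}\omega^m\qquad(m\ge7).\tag{6}
$$

**Step 4: assembling the cut.** Let $m_0=\min\{6,T+2\}$. By (3), (5) and (6), all opposite pairs in $U_{m_0}$ have $\rho_{ij}\le Ce^{-a}$ on $W_{m_0}$. Lemma A.4, applied to the marginal on $U_{m_0}$, gives
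$$
\operatorname{dep}(A\cap U_{m_0},B\cap U_{m_0})\le Ce^{-a}.
$$
Add $v_7,v_8,\dots$ to their respective sides using Lemma A.5. By (6),
$$
\delta\le\operatorname{dep}(A,B)\le Ce^{-a}+\sqrt2\,e^{-a}\sum_{m\ge7}(C_0\sqrt\omega)^m\le Ce^{-a}.\qquad∎
$$

### A.V Statistical Rate

*Proof of Theorem 3.1.* Put $\tau=\mathrm{SR}(\mathcal E(r))$ and $\bar r_t=\min\{r_t,1\}$. Suppose that $w_0=w_{T+1}=1$ and $\|w_t-1\|_\infty\le\bar r_t/2$ for $t\in[T]$. Then $|\log w_t|\le r_t$, so $\mu^w$ is the law of $\xi$ under some $Q\in\mathcal E(r)$. Hence
$$
\rho_{0,T+1}(w)=2\sum_sQ(s)\,|Q(Y=1\mid s)-Q(Y=1)|\le2(1-\tau).
$$
Applying Lemma A.1(a) to $F_{0,T+1}$, we get $\rho_{0,T+1}(w)\le2\cdot72^T(1-\tau)/\prod_t\bar r_t^2$ for all $w\in W$ with $w_0=w_{T+1}=1$.

It remains to free these two blocks. They reweight the law of $(Y,S)$ by factors in $[1/4,9/4]$. Such a reweighting preserves product measures and expands $\ell_1$ distances by a factor of at most $18$. Also, the distance of a law to the product of its marginals is at most three times its distance to any product measure. So Proposition A.7 applies with
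$$
\eta=108\cdot72^T(1-\tau)\Big/\prod_t\bar r_t^2 .
$$
Raising its conclusion to the power $T+1$ gives the theorem. ∎

## B Proof of Theorem 3.2

We use the matching polynomial of a path (Heilmann and Lieb, 1972). Set $\Phi=1$ on sequences of length at most one, and
$$
\Phi(u_i,\dots,u_j)=\Phi(u_{i+1},\dots,u_j)+\beta u_iu_{i+1}\Phi(u_{i+2},\dots,u_j).
$$
This polynomial is affine in each variable. For $u\in[-1,1]^{T+2}$, the ratios $R_i=\Phi(u_i,\dots,u_{T+1})/\Phi(u_{i+1},\dots,u_{T+1})$ satisfy
$$
R_{T+1}=1,\qquad R_i=1+\beta u_iu_{i+1}/R_{i+1}.
$$
Since $\beta\le1/4$, induction gives $R_i\in[1/2,3/2]$, and so $\Phi>0$.

Encode the label and the group as signs $x_0$ and $x_{T+1}$, and let the stumps be the signs $x_1,\dots,x_T$. Define $Q_0(x)=2^{-(T+2)}\Phi(x_0,\dots,x_{T+1})$. Reading off the coefficients of $\Phi$, this is a probability distribution with $\mathbb Ex_i=0$ and $\mathbb Ex_ix_{i+1}=\beta$. Every cut separates two neighbors, so $\delta\ge\beta$.

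A member $Q$ of $\mathcal E(r)$ is proportional to $Q_0\prod_t(1+u_tx_t)$, where $|u_t|\le\tanh r_t\le\min\{r_t,1\}$. Summing out $x_t$ replaces it by $u_t$ in $\Phi$. Thus $Q(Y=1\mid s)=R_0(s)/2$, where $R_i(s)$ is evaluated at $u_0=1$ and $u_{T+1}=s$.

Let $D_i=|R_i(1)-R_i(-1)|$. Then $D_T=2\beta|u_T|$, and $D_i\le4\beta|u_iu_{i+1}|D_{i+1}$ for $i<T$. Since $R_0\ge1/2$,
$$
1-\mathrm{SR}(Q)\le2D_0\le(4\beta)^{T+1}\prod_{t=1}^Tu_t^2 .
$$
This proves the theorem. The right side vanishes if any one stump is unused, which proves the remark on sub-ensembles. ∎

## C Proof of Theorem 3.3 and Corollary 3.4

Say that $Q$ *splits along* $A$ if $(Y,X_A)$ and $(S,X_{A^c})$ are independent under $Q$. Under the two stated conditions, every member of $\mathcal E(\mathcal H)$ splits along $A$, so the family is perfectly fair.

Conversely, suppose that the family is perfectly fair, and fix $f\in\operatorname{span}\mathcal H$. Enumerate the rationals, and let tree $i$ record the position of $x_i$ among the first $m$ of them. Functions of its leaves are linear combinations of stumps and constants. Theorem 3.1, with initial distribution $Q_f$, shows that these $D$ trees split. Some set $A$ works for infinitely many $m$. The partitions increase and generate the Borel sets, so $Q_f$ splits along $A$.

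We next show that one $A$ works for all $f$. Otherwise, for each $A$ choose $f_A$, together with two events on opposite sides of the cut that have nonzero covariance under $Q_{f_A}$. Their covariance under $Q_{\sum_B\lambda_Bf_B}$ is a real-analytic function of $\lambda$ that is not identically zero. For almost every $\lambda$, these finitely many functions are all nonzero. The corresponding member splits along no $A$, a contradiction.

For $h\in\mathcal H$, the equivalent measures $Q_h$ and $Q_0$ are now products along the same cut. So $\log(dQ_h/dQ_0)$, which equals $h$ up to a constant, is the sum of the two marginal log-density ratios. This proves the theorem.

For the corollary, the least divergence from $P$ to a distribution that splits along $A$ is the stated mutual information. It is attained by the product of the two marginals of $P$. That product, together with the class of stumps, generates a perfectly fair family. ∎

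## D Proof of Proposition 3.5

Put $\tau=\mathrm{SR}(\mathcal E(\mathcal H))$, $a(x)=Q_0(Y=1\mid x)$ and $b(x)=Q_0(S\in B\mid x)$. Every member of the family, and so every limit of members, satisfies $|\operatorname{Cov}(Y,\mathbf 1[S\in B])|\le(1-\tau)/4$.

Fix distinct $x,x'$ in the support, and let $J$ be the set of coordinates where they differ. The function
$$
g(u)=\sum_{i\notin J}\mathbf 1[u_i\ne x_i]+\sum_{i,j\in J}\mathbf 1[u_i=x_i,\ u_j=x'_j]
$$
lies in $\operatorname{span}\mathcal H$ and vanishes exactly at $x$ and $x'$. Reweight by $e^{-Rg}$ with $R\to\infty$, and adjust the relative mass of the two points with a stump. This shows that every mixture $\lambda Q_0(\cdot\mid x)+(1-\lambda)Q_0(\cdot\mid x')$ is a limit of members.

The covariance at $\lambda=1/2$ equals the average of those at $\lambda=0$ and $\lambda=1$, plus $(a(x)-a(x'))(b(x)-b(x'))/4$. Hence
$$
|a(x)-a(x')|\,|b(x)-b(x')|\le2(1-\tau).
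$$
We may assume $\alpha=\operatorname{osc}a>0$. Choose $x,x'$ attaining it, so that $|b(x)-b(x')|\le2(1-\tau)/\alpha$. Every point has an $a$-value at distance at least $\alpha/2$ from $a(x)$ or from $a(x')$. Its $b$-value is then within $4(1-\tau)/\alpha$ of $b(x)$ or of $b(x')$. Thus $\operatorname{osc}b\le10(1-\tau)/\alpha$. ∎

## E Proof of Lemma 4.1

Write $h_K(\theta)=\max_{u\in K}\langle\theta,u\rangle$. A finite sum of exponentials with fixed positive coefficients is within constant factors of its largest exponential. So, uniformly in $\theta$,
$$
\log Q_{\langle\theta,c\rangle}(Y=1\mid s)=h_{K_s^+}(\theta)-h_{K_s}(\theta)+O(1).
$$
Support functions add under Minkowski sums. The log-ratio of the rates of $s$ and $s'$ is therefore
$$
h_{K_s^++K_{s'}}(\theta)-h_{K_{s'}^++K_s}(\theta)+O(1).
$$
The lemma follows because the $\ell_\infty$ Hausdorff distance between compact convex sets $K,K'$ equals $\max_{\|\theta\|_1\le1}|h_K(\theta)-h_{K'}(\theta)|$. ∎

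## F Proof of Theorem 4.2

Take $\mathcal S=[k]$, and let $\mathcal V=\operatorname{span}\{1,c_1,\dots,c_T\}$, so that $\dim\mathcal E=\dim\mathcal V-1$.

### F.I Statistical Rate

Put $g_s(f)=\max_xf(x,0,s)-\max_xf(x,1,s)$. By Lemma 4.1, $\mathrm{SR}(\mathcal E)>0$ implies that $\max\{g_s(f),0\}$ does not depend on $s$, for every $f\in\mathcal V$.

Suppose first that this common value is always zero. If $f\in\mathcal V$ vanishes on $\{y=1\}$, then $f\le0$ and $-f\le0$. Hence $\dim\mathcal V\le kn$.

Otherwise, some $h\in\mathcal V$ has $g_s(h)=\gamma>0$ for all $s$. Let $x^*$ maximize $h(\cdot,1,1)$. Suppose that $f\in\mathcal V$ vanishes on the cell $(0,1)$, on the cells $(1,s)$ with $s\ge2$, and at $(x^*,1,1)$. These are $kn+1$ points, and we show that $f=0$.

For every real $\lambda$ we have $g_1(h+\lambda f)\le\gamma$, and hence $g_s(h+\lambda f)\le\gamma$ for all $s$. For $s\ge2$ this bounds $\max_x(h+\lambda f)(x,0,s)$ from above for all $\lambda$, which forces $f(\cdot,0,s)=0$. Then $g_2(h+\lambda f)=\gamma$, so $g_1(h+\lambda f)=\gamma$ for all $\lambda$. This forces $f(\cdot,1,1)=0$. Therefore $\dim\mathcal V\le kn+1$.

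### F.II Representation Rate

If $\mathrm{RR}(\mathcal E)>0$, the estimate in Appendix E shows that $\max_{x,y}f(x,y,s)$ does not depend on $s$, for every $f\in\mathcal V$. Applying this to $\pm f$, a function that vanishes on one group vanishes everywhere. Hence $\dim\mathcal V\le2n$.

### F.III Divergence

Rauh (2013) bounds the worst divergence from an exponential family in terms of its dimension. We add constraints to make the witness fair.

Let $\mathcal V'$ be spanned by $\mathcal V$ and the cell indicators, so that $m=\dim\mathcal V'\le\dim\mathcal V+2k-1$. Let $U$ be uniform on $\mathcal Z$. Consider the polytope of distributions that give each function in $\mathcal V'$ the same mean as $U$ does, and let $P$ be a vertex of it. Then $P$ has at most $m$ support points. Its cell masses are uniform, so $\mathrm{SR}(P)=\mathrm{RR}(P)=1$.

Choose the vertex to minimize $\mathbb E_P\log Q_0$. Since $\log Q-\log Q_0\in\mathcal V$, we have $\mathbb E_P\log Q\le\mathbb E_U\log Q$ for every $Q\in\mathcal E$. Therefore
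$$
\mathrm{KL}(P,Q)\ge-H(P)-\mathbb E_U\log Q\ge H(U)-H(P)\ge\log\frac{2kn}{m}.
$$
The two dimension bounds give $m\le k(n+2)$ and $m\le2(n+k)$ respectively, which completes the proof. ∎
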